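\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the free energy limit\\ of the SYK model at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

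\begin{abstract}
Gamarnik, Pernice, Schmidhuber and Zlokapa computed the free energy limit of the Sachdev-Ye-Kitaev (SYK) model for every fixed even interaction order and every sufficiently small constant inverse temperature. Their proof sorts the terms of the annealed partition function by the components of a hypergraph and then carries out a saddle point analysis.

We give a short proof of the same theorem, under the same assumptions, which needs neither step. It has two ingredients: (a) an exact identity, obtained by centering at the solution of the cavity equation, which extracts the limiting formula at finite system size, and (b) a comparison with a classical Curie-Weiss model, which shows that the remaining factor lies between $1/2$ and $3/2$.
\end{abstract}

\tableofcontents

\section{Introduction}
The Sachdev-Ye-Kitaev (SYK) model~\cite{SY,Kitaev} consists of $n$ Majorana fermions, every $q$ of which interact through an independent random coupling. In physics its large $n$ behavior is obtained from a path integral, whose stationary point solves the Schwinger-Dyson equations~\cite{MS}. For a mathematician the first obstacle is already the expected partition function. The terms of the Hamiltonian do not commute, so its power series carries signs, and these signs change the answer at exponential order.

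Earlier rigorous work includes that of Feng, Tian and Wei~\cite{FTW} on the spectrum and that of Hastings and O'Donnell~\cite{HO} on the ground state energy. Anschuetz, Chen, Kiani and King~\cite{ACKK} showed that the quenched and annealed free energies agree to leading order. Anschuetz, Gamarnik and Kiani~\cite{AGK} proved universality with respect to the law of the couplings, and Zlokapa~\cite{Z} developed a high temperature cluster expansion.

The free energy limit was first computed by Gamarnik, Pernice, Schmidhuber and Zlokapa~\cite{GPSZ}, for fixed even $q$ and small inverse temperature $\beta$. They write the expected partition function as a sum over multi-hypergraphs, factor it over connected components, and enumerate the components by size and excess. The sum is then expressed as a contour integral, which is estimated in two regimes for the upper bound and in three for the lower bound.

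He~\cite{He} then proved a result of wider scope in $\beta$. For Gaussian couplings and even $q\ge4$, the limit exists at every fixed temperature and equals the Schwinger-Dyson prediction. That proof attaches auxiliary fermions to the system, averages over their couplings to obtain a factorization of time-ordered correlations, and uses a uniqueness theorem for the Schwinger-Dyson equations together with three successive limits. For $q=4$, Schmidhuber and Zlokapa~\cite{SZ} obtained finite $n$ control around the same solution through a quantum cavity method. Kamijima, Nakajima, Noda and Sasaya~\cite{KNNS} proved a central limit theorem for the free energy of the Gaussian model with $q\ge4$ at high temperature.

\subsubsection*{The main result and the proof technique}
We reprove the theorem of~\cite{GPSZ}: for every even $q\ge2$ and all small enough $\beta\neq 0$, the annealed free energy per site converges to the formula given there. The contribution of this paper is the proof. It uses no result of the papers above, and it makes no claim about low temperature.

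The idea is the oldest one in mean-field theory: write each variable as its mean plus a fluctuation. After passing to Gaussian couplings, Wick's formula expresses the expected partition function as
\[
L\Big[\exp\Big(p\sum_{|I|=q}\int\prod_{i\in I}g_i(x)\,\nu(dx)\Big)\Big].
\]
Here $p$ is half the variance of a coupling, $x$ is a chord, the $g_i(x)$ are commuting symbols, and $L$ is a linear functional which records crossing signs and factorizes over the sites $i$. We substitute $g_i=h+\delta_i$ for a scalar function $h$. The terms of degree at most one in $\delta$ do not couple different sites, so they can be absorbed into $L$. The cavity equation of~\cite{GPSZ} says exactly that $\delta_i$ has mean zero under the resulting functional $\av{\cdot}$, and the normalizing constant is exactly the exponential of the claimed answer. What remains is a factor $\av{e^W}$, where $W$ collects the terms of degree at least two.

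The functional $\av{\cdot}$ is not defined by a probability measure. However, the moments of $\delta_i$ are dominated in absolute value by those of a bounded random variable $X_i$ which \emph{also has mean zero}. This gives
\[
\big|\av{e^W}-1\big|\le \E\, e^{\theta n\bar X^2}-1,\qquad \bar X=\frac1n\sum_{i}X_i,\qquad \theta=O(\beta^2).
\]
The expectation on the right is the partition function of a Curie-Weiss model, and for small $\theta$ it is close to $1$ uniformly in $n$. The upper and the lower bound on the free energy both follow from this one inequality. There are no components to count, no contour integral, and no limit to exchange with a sum or an integral. Trees appear only in Section~\ref{section:loose-ends}, because the statement of the theorem refers to them.

Several ingredients have precedents. The chord formalism, the limiting formula and its description by trees are due to~\cite{GPSZ}. The representation through $L$ is a version of the Grassmann representation of~\cite{MS}, a rigorous form of which is in~\cite[Section~2.1]{SZ}. Expanding around a cavity fixed point so that all terms with a loose end vanish is the principle of the loop series of Chertkov and Chernyak~\cite{CC}. A bounded correction made of loops also appears in the work of Aizenman, Lebowitz and Ruelle~\cite{ALR} on the Sherrington-Kirkpatrick model. A Curie-Weiss type bound is used in~\cite[Lemma~3.3]{KNNS} for a different purpose, namely to control the fluctuations of the partition function around its mean. The step we have not seen elsewhere is to combine the centering with a mean zero majorant, and so to evaluate the mean itself.

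\subsubsection*{The use of large language models}
The argument and the text were produced by a large language model. No numerical computation or proof assistant was used.

\medskip
Section~\ref{section:statement} states the result and Section~\ref{section:proof} proves it. Section~\ref{section:loose-ends} checks that the limiting formula is well defined and derives the quenched limit. Section~\ref{section:comparison} tests the formula against a solvable case, and Section~\ref{section:open} lists two questions.

\subsubsection*{Notations and conventions}
Throughout, $q\ge 2$ and $n\ge q$ are even, $[n]=\{1,\dots,n\}$, and $I,J$ range over the $q$-element subsets of $[n]$. The trace $\tr$ is normalized by $\tr\id=1$. For functions, $\|\cdot\|$ is the supremum norm. Constants in $O(\cdot)$ depend only on $q$.

A \emph{tree} is a connected $q$-uniform hypergraph $T=(V,E)$ with
\begin{equation}\label{eq:euler}
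|V|-(q-1)|E|=1 .
\end{equation}
Equivalently, the incidence graph between its nodes and hyperedges is a tree in the usual sense. A single node is a tree. We write $\cT_v$ for the set of trees on $[v]$.

\section{Main result. Free energy limit}\label{section:statement}
We use the normalization of~\cite{GPSZ}. Let $\psi_1,\dots,\psi_n$ be Hermitian operators on $\C^{2^{n/2}}$ with $\psi_i\psi_j+\psi_j\psi_i$ equal to $\id$ for $i=j$ and to $0$ otherwise. For $I=\{i_1<\dots<i_q\}$ put $\psi_I=\mathrm{i}^{q/2}\psi_{i_1}\cdots\psi_{i_q}$. With independent uniform signs $\bar J_I\in\{\pm1\}$, let
\[
H_{\rm SYK}=\sqrt{\frac{(q-1)!}{n^{q-1}}}\sum_I\bar J_I\psi_I,\qquad Z_{n,q}(\beta)=\tr e^{\beta H_{\rm SYK}}.
\]
For real $\beta\ne0$, the quenched and annealed free energies are
\[
F_{n,q}(\beta)=\frac1\beta\log Z_{n,q}(\beta),\qquad f_{n,q}(\beta)=\frac1\beta\log\E Z_{n,q}(\beta).
\]

The limit is described in terms of \emph{chords}, which are points of $\Omega=[0,1]^2$. For $x=(u_1,u_2)$ and $y=(v_1,v_2)$, set $K(x,y)=-1$ if $u_1<v_1<u_2<v_2$ or $v_1<u_1<v_2<u_2$, and $K(x,y)=1$ otherwise. Let $\nu$ be the law of two independent uniform points of $[0,1]$ listed in increasing order. The sign of a list of chords is
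\[
\kappa(x_1,\dots,x_k)=\prod_{a<b}K(x_a,x_b),
\]
which is symmetric in its arguments and equals $1$ for $k\le1$. For bounded measurable $w:\Omega\to\C$ and $k\ge0$ define
\begin{equation}\label{eq:Lambda}
\Lambda(w;x_1,\dots,x_k)=\sum_{d\ge0}\frac1{d!}\int_{\Omega^d}\kappa(x_1,\dots,x_k,y_1,\dots,y_d)\prod_{a=1}^d w(y_a)\,\nu(dy_a).
\end{equation}
We write $\Lambda(w)$ when $k=0$. Clearly $|\Lambda(w;x_1,\dots,x_k)|\le e^{\|w\|}$.

Let $\D=\{z\in\C:|z|\le e^{-2}\}$. In this notation, the equation defining the Chord-Cavity-Generator (CCG) of~\cite{GPSZ} reads
\begin{equation}\label{eq:CCG}
H(z,x)=z\,\Lambda(w_z;x),\qquad\text{where}\quad w_z(y)=\frac{H(z,y)^{q-1}}{(q-1)!}.
\end{equation}

\begin{proposition}[Existence of CCG]\label{prop:CCG}
Among continuous functions $H:\D\times\Omega\to\C$ with $\|H\|\le1$, equation~\eqref{eq:CCG} has exactly one solution. It is analytic in $z$, and real for real $z$.
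\end{proposition}

Since $\|w_z\|\le1$, equation~\eqref{eq:CCG} improves its own bound to
\begin{equation}\label{eq:w-bound}
\|w_z\|\le\|H(z,\cdot)\|\le e|z|.
\end{equation}
Next, set
\[
\lambda=\frac{\beta^2}{2^{q+1}},\qquad \rho=\big((q-1)!\,\lambda\big)^{1/(q-1)},
\]
and define
\[
\cR(z)=z\Lambda(w_z),\qquad \cE(z)=\frac1{q!}\int H(z,x)^q\,\nu(dx),\qquad
\cF(z)=\frac{\cR(\rho z)-(q-1)\cE(\rho z)}{\rho}.
\]
Let $\beta^*=\beta^*(q)>0$ be the value of $\beta$ at which $\rho=10^{-4}$. We have not optimized this number. For $|\beta|\le\beta^*$ we have $\lambda\le\rho\le10^{-4}$.

The function $\cF$ has a second description. Give each hyperedge $e$ of a tree $T=(V,E)$ an independent chord $x_e$ with law $\nu$, and put
\begin{equation}\label{eq:bT}
b_T=\E\prod_{i\in V}\kappa\big((x_e)_{e\ni i}\big),\qquad
\Phi(z)=\sum_{v\ge1}\frac{\rho^{v-1}z^v}{v!}\sum_{T\in\cT_v}b_T .
\end{equation}
Two hyperedges of a tree share at most one node. So $b_T$ is the expected product of $K(x_e,x_f)$ over the intersecting pairs of hyperedges, as in~\cite{GPSZ}.

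\begin{proposition}\label{prop:tstar}
Let $0<|\beta|\le\beta^*$. Then $\Phi$ is analytic on $|z|\le2$, where it satisfies
\[
\Phi(z)=\cF(z),\qquad z\Phi'(z)=\cR(\rho z)/\rho .
\]
The equation $t\,\Phi'(t)=1$ has exactly one solution $t^*$ in $(1/2,3/2)$.
\end{proposition}

Neither proposition involves $n$. Both are proved in Section~\ref{section:loose-ends}. The main result is~\cite[Theorem~5]{GPSZ}, which we state with the error term that our proof gives.

\begin{theorem}\label{theorem:main}
For every even $q\ge2$ and every real $\beta$ with $0<|\beta|\le\beta^*(q)$,
\[
\lim_{n\to\infty}\frac{f_{n,q}(\beta)}{n}=\frac{\cF(t^*)-1-\log t^*}{\beta}\triangleq f_q(\beta).
\]
More precisely, $\log\E Z_{n,q}(\beta)=n\beta f_q(\beta)+O(1)$.
\end{theorem}

The quenched limit follows by a known concentration argument, which we include in Section~\ref{section:loose-ends}.

\begin{corollary}\label{cor:quenched}
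Under the same assumptions, $F_{n,q}(\beta)/n\to f_q(\beta)$ in probability and in $L^1$.
\end{corollary}

\section{Proof of the main result Theorem~\ref{theorem:main}}\label{section:proof}

\subsection{Chord representation of the partition function}
The operators $\gamma_I=2^{q/2}\psi_I$ are Hermitian and, as $q$ is even, satisfy
\begin{equation}\label{eq:gamma}
\gamma_I^2=\id,\qquad \gamma_I\gamma_J=(-1)^{|I\cap J|}\gamma_J\gamma_I .
\end{equation}
We have $\beta H_{\rm SYK}=\sum_I\xi_I\gamma_I$, where the $\xi_I=\pm\epsilon$ are independent and symmetric, and $\epsilon^2=2\lambda(q-1)!/n^{q-1}$. It is convenient to use instead independent centered Gaussians $\eta_I$ of a slightly larger variance $2p$. Set
\[
p=\lambda\Big/\binom{n-1}{q-1},\qquad Y_n=\E\tr\exp\Big(\sum_I\eta_I\gamma_I\Big),
\]
and note that $0\le p-\epsilon^2/2=O(n^{-q})$. The first lemma is a routine Lindeberg replacement; compare~\cite{AGK} and~\cite[Lemma~3.2]{KNNS}.

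\begin{lemma}\label{lemma:gauss}
$\log\E Z_{n,q}(\beta)=\log Y_n+O(1)$.
\end{lemma}

\begin{proof}
Fix $I$ and a Hermitian $A$, and let $\phi(s)=\tr e^{A+s\gamma_I}=\sum_kc_ks^k$. By Duhamel's formula, $c_k$ is the integral of $\tr(e^{s_0A}\gamma_Ie^{s_1A}\cdots\gamma_Ie^{s_kA})$ over the simplex $\{s_j\ge0,\ \sum_j s_j=1\}$, of volume $1/k!$. H\"older's inequality for Schatten norms, with exponents $1/s_j$, bounds the integrand by $\tr e^A=c_0$. Hence $|c_k|\le c_0/k!$. Since $\E\eta_I^k\ge\E\xi_I^k$ for every $k$,
\[
|\E\phi(\eta_I)-\E\phi(\xi_I)|\le c_0\big(\E e^{\eta_I}-\E e^{\xi_I}\big)\le c_0\big(e^p-1-\epsilon^2/2\big)=c_0\,O(n^{-q}),
\]
where we used $p^2=O(n^{2-2q})=O(n^{-q})$. As $\phi$ is convex, both expectations on the left are at least $c_0$. They therefore agree up to a factor $1+O(n^{-q})$, uniformly in $A$. Now replace the $\binom nq\le n^q$ couplings one at a time, conditioning on the others.
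\end{proof}

Introduce commuting symbols $g_i(x)$ for $i\in[n]$ and $x\in\Omega$, and write $g_S(x)=\prod_{i\in S}g_i(x)$. A monomial in these symbols assigns a finite unordered list of chords $\mathbf x^i$ to each site $i$. Define
\begin{equation}\label{eq:L}
L\Big[\prod_{i=1}^n\prod_{x\in\mathbf x^i}g_i(x)\Big]=\prod_{i=1}^n\kappa(\mathbf x^i),
\end{equation}
and extend $L$ linearly to sums and integrals of monomials.

To be precise, we work in the space $\cA$ of finite signed measures on the set of monomials, with convolution as the product. Under the total variation norm this is a commutative Banach algebra, so $e^{F+G}=e^Fe^G$ in $\cA$. A monomial is identified with its point mass, and $\int\varphi\,g_S\,d\nu$ is the image of the measure $\varphi\,d\nu$ under $x\mapsto g_S(x)$. The functional $L$ integrates the sign~\eqref{eq:L}, so it is bounded. By Fubini's theorem, such integrals multiply and commute with $L$ as the notation suggests.

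\begin{lemma}\label{lemma:wick}
$\displaystyle Y_n=L\Big[\exp\Big(p\sum_I\int g_I\,d\nu\Big)\Big]$.
\end{lemma}

\begin{proof}
Expand the exponential in $Y_n$ and average term by term, which is allowed because $\sum_I|\eta_I|$ has exponential moments. Odd powers vanish. By Wick's formula, $\E\tr(\sum_I\eta_I\gamma_I)^{2m}$ is $(2p)^m$ times a sum over pairings of $[2m]$ and labels $I_1,\dots,I_m$. The summand is the trace of the word with $\gamma_{I_a}$ at both positions of the $a$-th pair. Bring the two letters of a pair together using~\eqref{eq:gamma}, cancel them, and repeat. The trace is seen to be the product of $(-1)^{|I_a\cap I_b|}$ over the pairs $a<b$ that cross.

There are $(2m)!/(2^mm!)$ pairings, and the endpoints of $m$ independent chords with law $\nu$ induce a uniformly random one. Therefore
\[
Y_n=\sum_{m\ge0}\frac{p^m}{m!}\sum_{I_1,\dots,I_m}\int_{\Omega^m}\prod_{a<b}K(x_a,x_b)^{|I_a\cap I_b|}\,\nu^{\otimes m}(dx).
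\]
By~\eqref{eq:L}, the integrand is $L[g_{I_1}(x_1)\cdots g_{I_m}(x_m)]$.
\end{proof}

\subsection{Contribution from the mean field}
Define the real functions
\[
h(x)=H(\rho t^*,x)/\rho,\qquad w=w_{\rho t^*}=\lambda h^{q-1}.
\]
Proposition~\ref{prop:tstar} gives $\cR(\rho t^*)=\rho$. This identity, the CCG equation~\eqref{eq:CCG}, and the bound $\|w\|\le6\rho$ from~\eqref{eq:w-bound} give, in turn,
\begin{equation}\label{eq:site}
t^*\Lambda(w)=1,\qquad t^*\Lambda(w;x)=h(x),\qquad |t^*\Lambda(w;x_1,\dots,x_k)|\le\tfrac32e^{6\rho}\le2 .
\end{equation}
In particular $|h|\le2$. Since $\cE(\rho t^*)/\rho=(\lambda/q)\int h^q\,d\nu$, the claimed limit satisfies
\begin{equation}\label{eq:bethe}
\beta f_q(\beta)=-\log t^*-\frac{q-1}{q}\,\lambda\int h^q\,d\nu .
\end{equation}

Tilt $L$ by setting
\[
\av{F}=(t^*)^n\,L\Big[F\exp\Big(\sum_{i=1}^n\int w\,g_i\,d\nu\Big)\Big],\qquad F\in\cA .
\]
Expanding the exponential at each site and comparing with~\eqref{eq:Lambda}, we get
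\begin{equation}\label{eq:product}
\Big\langle\prod_{i=1}^n\prod_{x\in\mathbf x^i}g_i(x)\Big\rangle=\prod_{i=1}^nt^*\Lambda(w;\mathbf x^i).
\end{equation}
So $\av{\cdot}$ factorizes over sites, and~\eqref{eq:site} says that $\av1=1$ and $\av{g_i(x)}=h(x)$. We center accordingly. Let $\delta_i(x)=g_i(x)-h(x)$, let $\delta_S(x)=\prod_{i\in S}\delta_i(x)$, and put
\begin{equation}\label{eq:W}
W=\sum_{j=2}^q\,p\binom{n-j}{q-j}\sum_{S\subset[n],\,|S|=j}\int h^{q-j}\,\delta_S\,d\nu .
\end{equation}

\begin{lemma}\label{lemma:identity}
$Y_n=e^{n\beta f_q(\beta)}\av{e^W}$.
\end{lemma}

\begin{proof}
We have $g_I=\sum_{S\subset I}h^{q-|S|}\delta_S$, and a set $S$ of size $j$ lies in $\binom{n-j}{q-j}$ sets $I$. Thus $p\sum_I\int g_I\,d\nu$ is the sum in~\eqref{eq:W} taken over $0\le j\le q$. By the choice of $p$, the terms $j=0$ and $j=1$ are
\[
\frac{n\lambda}{q}\int h^q\,d\nu\qquad\text{and}\qquad\sum_i\int w\,g_i\,d\nu-n\lambda\int h^q\,d\nu .
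\]
Lemma~\ref{lemma:wick} now gives $Y_n=\exp\big(-n\frac{q-1}{q}\lambda\int h^q\,d\nu\big)(t^*)^{-n}\av{e^W}$. Apply~\eqref{eq:bethe}.
\end{proof}

\subsection{Contribution from fluctuations}

\begin{lemma}\label{lemma:CW}
$|\av{e^W}-1|\le1/2$.
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_n$ be independent, each equal to $6$ with probability $1/3$ and to $-3$ with probability $2/3$. Then
\[
\E X_i=0,\qquad \E X_i^d=3^d\cdot\frac{2^d+2(-1)^d}{3}\ge2\cdot3^d\quad(d\ge2).
\]
In particular, every monomial in $X_1,\dots,X_n$ has nonnegative expectation. We claim that for all $d\ge0$ and all chords,
\begin{equation}\label{eq:major}
|\av{\delta_i(x_1)\cdots\delta_i(x_d)}|\le\E X_i^d .
\end{equation}
Both sides equal $1$ for $d=0$, and both vanish for $d=1$. For $d\ge2$, expand the product. Since $|h|\le2$, equations~\eqref{eq:site} and~\eqref{eq:product} bound the left side by $2(1+2)^d$. This proves~\eqref{eq:major}. Writing $X_S=\prod_{i\in S}X_i$ and multiplying over sites, we obtain
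\[
|\av{\delta_{S_1}(x_1)\cdots\delta_{S_m}(x_m)}|\le\E[X_{S_1}\cdots X_{S_m}].
\]
The coefficients in~\eqref{eq:W} satisfy
\[
p\binom{n-j}{q-j}|h|^{q-j}\le\lambda\,2^{q-j}\prod_{l=1}^{j-1}\frac{q-l}{n-l}\le\lambda q^{q-1}n^{1-j}.
\]
Hence, with $\bar X=\frac1n\sum_iX_i$ and $\theta=\lambda(6q)^{q-1}$,
\begin{align*}
|\av{W^m}|&\le\E\Big[\Big(\lambda q^{q-1}\sum_{j=2}^qn^{1-j}\sum_{|S|=j}X_S\Big)^m\Big]\\
&\le\E\Big[\Big(\lambda q^{q-1}n\sum_{j=2}^q\bar X^j\Big)^m\Big]\le\E\big[(\theta n\bar X^2)^m\big].
\end{align*}
The second step replaces $\sum_{|S|=j}X_S$ by $(\sum_iX_i)^j$, which only adds monomials with nonnegative coefficients. The third uses $|\bar X|\le6$. Dividing by $m!$ and summing over $m\ge1$ gives
\[
|\av{e^W}-1|\le\E\,e^{\theta n\bar X^2}-1 .
\]

From $q^{q-1}/(q-1)!\le e^{q-1}$ we get $\theta\le(6e\rho)^{q-1}\le1/250$. The $X_i$ are centered and lie in an interval of length $9$, so Hoeffding's inequality~\cite{Hoeffding} gives $\pr(n\bar X^2\ge u)\le2e^{-2u/81}\le2e^{-u/50}$. Therefore
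\[
\E\,e^{\theta n\bar X^2}-1\le\int_0^\infty\theta e^{\theta u}\,2e^{-u/50}\,du=\frac{2\theta}{1/50-\theta}\le\frac12 .\qedhere
\]
\end{proof}

\subsection{Proof completion}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Lemmas~\ref{lemma:identity} and~\ref{lemma:CW} give $\frac12\le e^{-n\beta f_q(\beta)}\,Y_n\le\frac32$. Take logarithms and apply Lemma~\ref{lemma:gauss}.
\end{proof}

\section{Loose ends. Proof of Propositions~\ref{prop:CCG}, \ref{prop:tstar} and Corollary~\ref{cor:quenched}}\label{section:loose-ends}
The two propositions rest on the standard decomposition of a labeled tree at a node or at an edge~\cite{BLL}. It is used for the same purpose in~\cite[Section~4]{GPSZ}.

\begin{proof}[Proof of Proposition~\ref{prop:CCG}]
For a tree $T$ with root $r$, define $b_{T,r}(x)$ like $b_T$ in~\eqref{eq:bT}, but with the chord $x$ added to the list at the node $r$. We show that a solution is
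\begin{equation}\label{eq:H-trees}
H(z,x)=\sum_{v\ge1}\frac{z^v}{v!}\sum_{T\in\cT_v}\sum_{r\in[v]}b_{T,r}(x).
\end{equation}
Delete the root and the $d\ge0$ hyperedges containing it. What remains is an unordered set of $d$ groups, each an unordered set of $q-1$ rooted trees, and this correspondence is a bijection.

Let $A_j$ be the exponential generating function of rooted trees of height at most $j$, without weights, evaluated at $1/e$. The bijection gives $A_0=1/e$ and $A_{j+1}=e^{-1}\exp(A_j^{q-1}/(q-1)!)$, so $A_j\le1$ for all $j$ by induction. As $|b_{T,r}|\le1$, the series~\eqref{eq:H-trees} converges absolutely and uniformly for $|z|\le1/e$ and is bounded by $1$ there. The same bound justifies the rearrangements below. The coefficients are real. They are continuous in $x$ by dominated convergence, since for each $x$ the function $K(\cdot,y)$ is constant near $x$ for $\nu$-almost every $y$.

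Now condition on the chords $y_1,\dots,y_d$ of the deleted hyperedges. The root contributes the factor $\kappa(x,y_1,\dots,y_d)$. The subtrees use independent chords, and a rooted subtree $(T',r')$ in the $a$-th group contributes $b_{T',r'}(y_a)$. By the product rule for exponential generating functions, the $a$-th group contributes $H(z,y_a)^{q-1}/(q-1)!=w_z(y_a)$, and the set of groups carries a factor $1/d!$. This is~\eqref{eq:CCG}.

For uniqueness, note that for $\|w\|,\|w'\|\le1$,
\[
|\Lambda(w;x)-\Lambda(w';x)|\le\sum_{d\ge1}\frac{d}{d!}\|w-w'\|=e\|w-w'\|,
\]
and that $a\mapsto a^{q-1}/(q-1)!$ is $1$-Lipschitz on the unit disk. Two solutions on $\D\times\Omega$ thus satisfy $\|H-H'\|\le e^{-1}\|H-H'\|$, so they coincide.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tstar}]
By the bound on $A_j$, the series $\Phi$ converges for $|z|\le1/(e\rho)$. The decomposition above, with no extra chord at the root, gives the first of the identities
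\[
\cR(z)=\sum_{v\ge1}\frac{z^v}{v!}\sum_{T\in\cT_v}|V(T)|\,b_T,\qquad
\cE(z)=\sum_{v\ge1}\frac{z^v}{v!}\sum_{T\in\cT_v}|E(T)|\,b_T\qquad(z\in\D).
\]
For the second, mark a hyperedge and condition on its chord $x$. Deleting it leaves an unordered set of $q$ rooted trees, which contributes $H(z,x)^q/q!$. The first identity gives $z\Phi'(z)=\cR(\rho z)/\rho$ for $|z|\le2$. The two together with~\eqref{eq:euler} give $\cF=\Phi$.

Let $r(z)=z\Phi'(z)=z\Lambda(w_{\rho z})$, which is real on the real axis. For $|z|\le2$, \eqref{eq:w-bound} gives $\|w_{\rho z}\|\le6\rho$, and so $|r(z)-z|\le2(e^{6\rho}-1)\le14\rho$. Hence $r(1/2)<1<r(3/2)$. By Cauchy's estimate, $|r'-1|\le28\rho<1$ on $[1/2,3/2]$. So $r$ is strictly increasing there and takes the value $1$ exactly once.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quenched}]
We follow the approach of~\cite{ACKK}, using the anticommuting families of~\cite[Lemma~2.1]{He}. As a function of real variables $(\bar J_I)$, $\log Z_{n,q}$ is convex. Its partial derivatives are $\pm\epsilon\,\omega(\gamma_I)$, where $\omega$ is the Gibbs state. For a set $S$ of size $q-1$, the operators $\gamma_I$ with $I\supset S$ anticommute pairwise. Thus $\Gamma=\sum_{I\supset S}\omega(\gamma_I)\gamma_I$ satisfies $\Gamma^2=\omega(\Gamma)\id$. From $\omega(\Gamma)^2\le\omega(\Gamma^2)$ we get $\sum_{I\supset S}\omega(\gamma_I)^2=\omega(\Gamma)\le1$. Summing over $S$ bounds the squared length of the gradient by $\epsilon^2\binom n{q-1}\le2\lambda\le1$.

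Talagrand's inequality~\cite[Corollary~4.10]{Ledoux} states that a convex $1$-Lipschitz function of independent signs deviates from its median by at least $u$ with probability at most $4e^{-u^2/16}$. If $M$ is a median of $\log Z_{n,q}$, it follows that $\E|\log Z_{n,q}-M|=O(1)$ and $\log\E Z_{n,q}=M+O(1)$. By Theorem~\ref{theorem:main}, $\E|\log Z_{n,q}-n\beta f_q(\beta)|=O(1)$.
\end{proof}

\section{Comparison with the solvable case}\label{section:comparison}
Formula~\eqref{eq:bethe} is easy to expand for small $\lambda$. By~\eqref{eq:site}, $h(x)=\Lambda(w;x)/\Lambda(w)$ with $\|w\|=O(\lambda)$. So $h=1+O(\lambda)$, and then
\[
h(x)=1+\lambda\int(K(x,y)-1)\,\nu(dy)+O(\lambda^2).
\]
Two independent chords cross with probability $1/3$. Hence $\int h^k\,d\nu=1-\frac23k\lambda+O(\lambda^2)$ for $k\le q$, and
\[
-\log t^*=\log\Lambda(w)=\lambda\int h^{q-1}\,d\nu-\frac{\lambda^2}{3}+O(\lambda^3).
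\]
Substituting in~\eqref{eq:bethe} gives
\[
\beta f_q(\beta)=\frac\lambda q-\frac{\lambda^2}3+O(\lambda^3).
\]
In particular $f_q(\beta)>0$ for all sufficiently small $\beta>0$, which was checked numerically in~\cite{GPSZ}. For $q=2$ the expansion reads $\beta^2/16-\beta^4/192+O(\beta^6)$. To this order it agrees with the random matrix formula (see~\cite{FTW} and~\cite[Section~5]{GPSZ})
\[
\frac12\int_{-2}^2\log\cosh\Big(\frac{\beta s}2\Big)\frac{\sqrt{4-s^2}}{2\pi}\,ds .
\]

\section{Open problems}\label{section:open}
The computation in Lemma~\ref{lemma:identity} is algebraic and needs only a bounded solution of the two equations in~\eqref{eq:site}. High temperature is essential in Lemma~\ref{lemma:CW}, because the Curie-Weiss majorant grows exponentially in $n$ once $\theta$ is large. Is there a comparison that retains the signs of the quadratic part of $W$ and yields a short proof of He's theorem at all temperatures?

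We have only bounded $\av{e^W}$. One expects it to converge to a determinant of the ladder kernel of~\cite{MS}. It would be interesting to derive this constant order correction from~\eqref{eq:W}.

\end{document}
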